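# Exact Minimum Size of FIR Synthesis Filters for Perfect Reconstruction in Generic Multi-channel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sizes of finite impulse response (FIR) synthesis filters allow perfect reconstruction (PR) from a generic FIR analysis bank with $C$ channels and $D$-fold subsampling. In one dimension we prove the conjecture of Sharif and Bresler that a count of equations and unknowns gives the minimum length. Our main result is the complete answer in two dimensions, for all rectangular subsampling patterns, rectangular filter sizes and delays. For $C\ge D+3$ the count is necessary and sufficient. For $C=D+2$ it must be supplemented by one explicit condition, and for $C\le D+1$ no size suffices. In every dimension we also show that the count is exact for a range of sizes that widens as $D$ grows. In all these cases PR is generically possible either with every delay that the supports allow or with none.

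## I. Introduction

### A. Oversampled filter banks with given analysis filters

A filter bank (FB) passes a signal through $C$ analysis filters and keeps one sample in $D$ from each channel. It then upsamples the channels, applies synthesis filters, and adds the results [2]. It has perfect reconstruction (PR) if the output is always a delayed copy of the input.

In multi-channel sensing and imaging, the analysis filters are sensor responses or blurs. They are not designed, and it is natural to model them as generic. The size of the synthesis filters then determines the cost of reconstruction and the number of unknowns in a design or blind identification problem [1]. Without a formula, that size has to be found by search [3].

### B. Present work

Consider signals on $\mathbb Z^d$, subsampled by $D_j$ along axis $j$, so that $D=\prod_jD_j$. Let the analysis and synthesis filters have $m_{h,j}$ and $m_{v,j}$ taps along that axis, and put $\ell_j=\lfloor m_{v,j}/D_j\rfloor$. Each output phase gives a linear system for the synthesis taps. The smallest of these has at least as many unknowns as equations exactly when
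$$
C\prod_{j=1}^d\ell_j\ \ge\ \prod_{j=1}^d\big(m_{h,j}+D_j(\ell_j-1)\big).\tag{1}
$$
We call (1) the *counting condition* and ask two questions.

**[Q.1]** *Sufficiency.* When does (1) guarantee PR for a generic analysis bank?

**[Q.2]** *Necessity.* When (1) fails, can a well-chosen delay still allow PR?

For $d=1$ and $D=1$, Harikumar and Bresler [5] found the minimum length. For $d=1$ and $C\ge2D$, Sharif and Bresler [1] proved a sufficient length and a necessary length, which differ in general. They conjectured that the true minimum is
$$
m_v^{\rm C}=D\left\lceil\frac{m_h-D}{C-D}\right\rceil ,\tag{2}
$$
the least length satisfying (1). The sufficiency half follows from the theorem of Dopico and Van Dooren [7] that the trimmed Sylvester matrices of a generic polynomial matrix have full rank. Necessity needs a further argument, because a tall matrix can have a unit vector in its range.

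Less is known for $d\ge2$. Law, Fossum and Do [4] showed that a generic polynomial matrix has an FIR inverse exactly when $C-D\ge d$, but they do not determine its size. Harikumar and Bresler [6] gave sufficient sizes for $d=2$ and $D=1$, and Rajagopal and Potter [8] bounded the orders of multivariate inverses.

For $d=2$ and $D=1$, the underlying rank problem is that of the Hilbert function of generic forms on $\mathbb P^1\times\mathbb P^1$. Dixon's resultant [9] settles one size for three forms. The general problem is the subject of conjectures of Fröberg and Lundqvist [10], [11] and, for three forms, of Botbol, Dickenstein and Schenck [12].

We prove the following.

- **One dimension.** The conjecture of [1] holds for every $C>D$ (Propositions 1 and 3).
- **Two dimensions.** Condition (1) is necessary and sufficient for all $C\ge D+3$. For $C=D+2$ it is not sufficient, and we give the exact correction (Propositions 1 and 3).
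- **Any dimension.** Condition (1) is necessary and sufficient under an explicit upper bound on the synthesis size (Proposition 4). For $D\ge2$, the bound holds whenever $m_{v,j}\le m_{h,j}-D_j$ for all $j$.

To our knowledge the multidimensional thresholds are new, apart from the special cases just cited. For $d\ge3$ the result is not a full classification.

Section II sets up the problem. Sections III and IV prove sufficiency and necessity for $d\le2$, and Section V treats arbitrary $d$. Section VI gives closed forms and examples, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations and setup

Write $t_+=\max(t,0)$ and $r=C-D$. For $n\in\mathbb Z^d$, let $P_n$ be the space of complex polynomials whose degree in $z_j$ is less than $n_j$ for each $j$. A scalar subscript refers to one variable. The dot product is bilinear, and $\delta_c$ is the $c$-th unit vector. A linear map has *full rank* if it is injective or onto.

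The analysis filters $h_i$ are supported on $\prod_j[0,m_{h,j})$ and the synthesis filters $v_i$ on $\prod_j[0,m_{v,j})$. Throughout, $m_{h,j}>D_j$. We also assume $m_{v,j}\ge D_j$, since otherwise some output samples are always zero. With $\mathbf D=\operatorname{diag}(D_j)$, the output is
$$
\hat x[n]=\sum_{i=1}^C\sum_{k}v_i[n-\mathbf Dk]\,(h_i*x)[\mathbf Dk].
$$
PR with delay $n_0\in\mathbb Z^d$ means that $\hat x[n]=x[n-n_0]$ for all inputs. A delay is *admissible* if
$$
D_j-1\le n_{0,j}\le m_{h,j}+m_{v,j}-D_j-1\qquad\text{for all } j.
$$

A property holds *generically* if it holds off the zero set of a nonzero polynomial in the parameters. Our results also apply to real filters. Indeed, such a zero set meets the real parameter space in a closed null set, and a real linear system solvable over $\mathbb C$ is solvable over $\mathbb R$.

We call the size $m_v$ *feasible* if a generic analysis bank admits PR with every admissible delay. We call it *infeasible* if a generic analysis bank admits PR with no delay at all.

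### B. PR in the polyphase domain

Let $z_j$ denote the unit delay along axis $j$. For each phase $p\in\prod_j[0,D_j)$, let $H_p$ be the vector with entries $\sum_k h_i[\mathbf Dk+p]z^k$, $i=1,\dots,C$. These vectors are the columns of the $C\times D$ analysis polyphase matrix $H$. They are arbitrary elements of $P_{\mathbf a_p+\mathbf 1}^C$, where $\mathbf a_p$ has coordinates
$$
a_{p,j}=\lceil (m_{h,j}-p_j)/D_j\rceil-1 .
$$
For fixed $j$, these degrees differ by at most one. Define
$$
\mathbb H_\ell:\ P_\ell^C\longrightarrow W_\ell=\bigoplus_pP_{\ell+\mathbf a_p},\qquad k\longmapsto (k\cdot H_p)_p .\tag{3}
$$
The two sides of (1) are the dimensions of these two spaces. A *unit pulse* in $W_\ell$ is a monomial in one summand.

**Lemma 1.** *Let $\ell_j=\lfloor m_{v,j}/D_j\rfloor$.*

*(a) If $\mathbb H_\ell$ is onto, then $\mathbb H_{\ell'}$ is onto for all $\ell'\ge\ell$, and PR is possible with every admissible delay.*

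*(b) If PR is possible with delay $n_0$, then $n_0$ is admissible, the range of $\mathbb H_\ell$ contains a unit pulse, and $H(z)$ has rank $D$ for all $z\in(\mathbb C\setminus\{0\})^d$.*

We also use (3) for polynomial matrices with an arbitrary list of column degrees $\mathbf a_1,\dots,\mathbf a_D\ge0$. For $d=2$ we write $\mathbf a_p=(a_p,b_p)$ and
$$
A=\sum_pa_p,\qquad B=\sum_pb_p,\qquad a=\max_pa_p,\qquad b=\max_pb_p .
$$
The number of unknowns minus the number of equations in (3) is then
$$
\chi=r\ell_1\ell_2-B\ell_1-A\ell_2-\sum_pa_pb_p .\tag{4}
$$
Full rank means nullity $\chi_+$, and the nullity is never smaller. The case $d=1$ is obtained by taking $b_p=0$ and $\ell_2=1$.

### C. Generic rank

A matrix that depends polynomially on parameters attains its largest rank generically. We use this in the following form.

**Lemma 2.** *Consider a homogeneous linear system depending polynomially on parameters, and let the parameters be polynomials in $\varepsilon$. Suppose that for every $\varepsilon\ne0$ its solutions also satisfy certain additional homogeneous linear equations that do not depend on $\varepsilon$. Then the generic nullity is at most the dimension of the space of solutions at $\varepsilon=0$ that satisfy the additional equations.*

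After homogenization, $H$ defines a map of vector bundles $\mathcal O^C\to E=\bigoplus_p\mathcal O(\mathbf a_p)$ on $(\mathbb P^1)^d$.

**Lemma 3.** *If $Z\subset(\mathbb P^1)^d$ is a closed algebraic set with $0\le\dim Z\le r$, then generically $\mathcal O^C\to E$ is onto at every point of $Z$.*

We use three standard facts [19]: the splitting of every vector bundle on $\mathbb P^1$ into line bundles, the formula $h^1(\mathbb P^1,\mathcal O(n))=(-n-1)_+$, and the Künneth formula.

## III. Minimum Size in One and Two Dimensions: Generic Sufficient Condition

### A. Statement of the result

For $d=2$ put
$$
\Lambda_j=\frac{D}{D_j}\,(m_{h,j}-D_j)+\left\lceil\frac{m_{h,j}}{D_j}\right\rceil-1,\qquad j=1,2.
$$
In the notation above, $\Lambda_1=A+a$ and $\Lambda_2=B+b$.

**Definition.** For $d\le2$, the *size condition* holds if (1) holds and one of the following is true:

1. $d=1$;
2. $d=2$ and $C\ge D+3$;
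3. $d=2$, $C=D+2$, and $\ell_j\ge\Lambda_j$ for at least one $j$.

**Proposition 1 (sufficient size).** *If the size condition holds, then $m_v$ is feasible.*

### B. Proof of the sufficient-size proposition

The two-dimensional case rests on the following rank statement.

**Proposition 2.** *Let $d=2$, $r\ge2$ and $\ell_1,\ell_2\ge1$. Suppose that $a_p\ge a-1$ and $b_p\ge b-1$ for all $p$. Then $\mathbb H_\ell$ generically has full rank, except possibly when*
$$
r=2,\qquad A<\ell_1<A+a,\qquad B<\ell_2<B+b .\tag{5}
$$

The first step replaces the dependence of $H$ on $z_1$ by conditions on $A$ parallel lines. Partition $\{1,\dots,A\}$ into sets $T_p$ of size $a_p$, and write $p(t)=p$ for $t\in T_p$.

**Lemma 4.** *Let $\alpha_1,\dots,\alpha_A$ be distinct numbers. Let $F_p\in P_{b_p+1}^C$ and $G_t\in P_{b_{p(t)}+1}^C$ be polynomial vectors in $z_2$. The generic nullity of $\mathbb H_\ell$ is at most the dimension of the space of $k\in P_\ell^C$ satisfying*
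$$
k\cdot F_p=0\quad\text{for all }p,\qquad k(\alpha_t,z_2)\cdot G_t(z_2)=0\quad\text{for all }t.\tag{6}
$$

This gives a short proof of the one-variable rank formula, which is known [7].

**Lemma 5.** *For $d=1$ and any column degrees, the generic nullity of $\mathbb H_\ell$ is $(r\ell-A)_+$. That is, $\mathbb H_\ell$ generically has full rank.*

Next we solve the first group of equations in (6) with a minimal basis, in the sense of Forney [15]. Part (b) below shows that the second group remains completely general after this substitution. This is where nearly equal degrees are needed.

**Lemma 6.** *Let $r\ge1$ and $b_p\ge b-1$ for all $p$, and put $e=\lfloor B/r\rfloor$. For generic $F_1,\dots,F_D$ there are integers $e_1,\dots,e_r\in\{e,e+1\}$ with sum $B$, and vectors $N_c\in P_{e_c+1}^C$, with the following properties.*

*(a) The vectors $k\in P_n^C$ with $k\cdot F_p=0$ for all $p$ are exactly the sums $\sum_cu_cN_c$ with $u_c\in P_{n-e_c}$. The $u_c$ are unique.*

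*(b) For $b'\ge b-1$, the map $G\mapsto(N_c\cdot G)_c$ takes $P_{b'+1}^C$ onto $\bigoplus_cP_{b'+e_c+1}$.*

What remains is an interpolation problem on parallel lines. Its solution is the core of the proof.

**Lemma 7.** *Let $\lambda\ge1$, and let $\lambda_1,\dots,\lambda_r\in\{\lambda-1,\lambda\}$, with at least one equal to $\lambda$. Put $\nu=\sum_c\lambda_c$. Let $\ell_1,n\ge0$, and let $w_1,\dots,w_n$ be integers with $\lambda\le w_t\le\nu$. For generic numbers $\alpha_t$ and generic $g_{t,c}\in P_{w_t-\lambda_c+1}$, the solutions $u\in\bigoplus_cP_{(\ell_1,\lambda_c)}$ of*
$$
\sum_{c=1}^rg_{t,c}(z_2)\,u_c(\alpha_t,z_2)=0,\qquad t=1,\dots,n,\tag{7}
$$
*form a space of dimension $(\nu\ell_1-\sum_tw_t)_+$.*

The proof of Lemma 7 combines two familiar devices. One is elementary modification at a point, used for example by Coskun and Huizenga [13] for general members of moduli spaces of bundles. The other is division by the equation of a line, as in Hirschowitz's Horace method [14].

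*Proof of Proposition 2.*

*Case 1: $(r-1)\ell_2\ge B+b$.* Take generic $F_p$ and apply Lemma 6(a) to each coefficient of $k$ as a polynomial in $z_1$. The first equations of (6) then say that $k=\sum_cu_cN_c$, with $u_c\in P_{(\ell_1,\lambda_c)}$ and $\lambda_c=\ell_2-e_c$. The remaining equations become (7), with
$$
n=A,\qquad g_{t,c}=N_c\cdot G_t,\qquad w_t=\ell_2+b_{p(t)} .
$$
By Lemma 6(b), the $g_{t,c}\in P_{w_t-\lambda_c+1}$ can be prescribed arbitrarily.

Put $\lambda=\ell_2-e$. Some $e_c$ equals $e$, because $B<r(e+1)$. We have $\nu=r\ell_2-B\ge\ell_2+b$, so $\lambda\le w_t\le\nu$. Also $\lambda\ge\nu/r>0$. Lemmas 4 and 7 therefore bound the generic nullity by
$$
\Big((r\ell_2-B)\ell_1-\sum_pa_p(\ell_2+b_p)\Big)_+=\chi_+ .
$$

*Case 2: $(r-1)\ell_2<B+b$ and $\ell_1\le A$.* For each $t$, apply Lemma 5 to the $D+1$ generic columns $F_1,\dots,F_D,G_t$. Their common kernel in $P_{\ell_2}^C$ has dimension
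$$
\big((r-1)\ell_2-B-b_{p(t)}\big)_+=0 ,
$$
since $b_{p(t)}\ge b-1$. So (6) forces $k(\alpha_t,\cdot)=0$ at $A\ge\ell_1$ distinct values $\alpha_t$. Hence $k=0$, and $\mathbb H_\ell$ is generically injective.

Both cases also hold with the variables exchanged. Suppose that neither version of Case 1 applies, so that $(r-1)\ell_1<A+a$ and $(r-1)\ell_2<B+b$. If $r\ge3$, then $2\ell_1<A+a\le2A$, and Case 2 applies. If $r=2$, one version of Case 2 applies unless (5) holds. $\square$

*Proof of Proposition 1.* Under the size condition, $\mathbb H_\ell$ generically has full rank, by Lemma 5 for $d=1$ and by Proposition 2 for $d=2$. By (1) it is onto, and Lemma 1(a) applies. $\square$

## IV. Minimum Size in One and Two Dimensions: Generic Necessary Condition

### A. Statement of the result

**Proposition 3 (necessary size).** *Let $d\le2$. If the size condition fails, then $m_v$ is infeasible.*

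Propositions 1 and 3 together decide every size for $d\le2$.

### B. Proof of the necessary-size proposition

It is not enough to show that $\mathbb H_\ell$ fails to be onto. We must exclude each unit pulse from its range. The next lemma does so using invariance under changes of coordinates, an idea that Nenashev [16] applied to generic forms. It holds for every $d$.

**Lemma 8.** *Suppose that $D=1$, or that deleting any one column of $H$ leaves a map (3) that generically has full rank. If $\mathbb H_\ell$ is not generically onto, then each fixed nonzero $w\in W_\ell$ generically lies outside its range.*

We also need the obstructions that occur for small $r$. Part (a) below is the threshold of [4] for the supports used here. For $D=1$, part (b) also follows from the Koszul computation in [12].

**Lemma 9.** *Let $d=2$ and $A,B\ge1$.*

*(a) If $r=1$, then generically $H(z)$ has rank less than $D$ at some point of $(\mathbb C\setminus\{0\})^2$.*

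*(b) If $r=2$, $\ell_1\ge A$ and $\ell_2\ge B$, then generically*
$$
\dim\operatorname{coker}\mathbb H_\ell=\sum_p(A+a_p-\ell_1)_+\,(B+b_p-\ell_2)_+ .\tag{8}
$$

*Proof of Proposition 3.* If $d=2$ and $C=D+1$, use Lemmas 9(a) and 1(b). This also covers $d=2$ and $C\le D$, since PR survives the addition of channels with zero synthesis filters.

It remains to treat $d=1$, and $d=2$ with $r\ge2$. We first show that $\mathbb H_\ell$ is not generically onto. This is clear if (1) fails. Otherwise $d=2$, $r=2$ and
$$
\ell\le\ell'=(A+a-1,\ B+b-1).
$$
Since $a,b\ge1$, formula (8) applies at $\ell'$. The phase $p=(0,0)$ has degrees $(a,b)$ and contributes $1$. So $\mathbb H_{\ell'}$ is not onto, and by Lemma 1(a) neither is $\mathbb H_\ell$.

If $D>1$, deleting a column raises $r$ by one and keeps the degrees in each variable within one of each other. The resulting map generically has full rank, by Lemma 5 for $d=1$ and by the case $r\ge3$ of Proposition 2 for $d=2$. Thus Lemma 8 applies for every $D$. Generically, none of the finitely many unit pulses lies in the range of $\mathbb H_\ell$, and Lemma 1(b) rules out PR. $\square$

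## V. Minimum Size in Arbitrary Dimension

### A. Statement of the result

**Proposition 4.** *Let $d\ge1$ and $m_{h,j}\ge2D_j$ for all $j$. Put*
$$
\rho_j=\frac{\ell_j}{\lfloor m_{h,j}/D_j\rfloor-1},\qquad \rho=\max_j\rho_j ,
$$
*and suppose that*
$$
(1+\rho)\prod_j\rho_j\le D.\tag{9}
$$
*If (1) holds, then $\mathbb H_\ell$ is generically onto and $m_v$ is feasible. If (1) fails, then $m_v$ is infeasible.*

If $m_{v,j}\le m_{h,j}-D_j$ for all $j$, then $\rho\le1$, so (9) holds for every $D\ge2$.

### B. Proof of the proposition

Write $W=W_\ell$ and $L=\dim P_\ell$. Let $Q=\bigoplus_pP_{\mathbf a_p+\mathbf 1}$ be the space of single analysis filters in polyphase form. A functional $\xi\in W^*$ defines a Hankel form
$$
\Phi_\xi(k,h)=\xi(kh),\qquad k\in P_\ell,\ h\in Q.
$$
It annihilates the range of $\mathbb H_\ell$ exactly when all $C$ analysis filters lie in the right kernel of $\Phi_\xi$.

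We bound the dimension of the set of functionals of each rank by means of a sumset inequality. Its proof adapts the level-set proof of the Prékopa–Leindler inequality [18].

**Lemma 10.** *Let $R=\prod_j\{0,\dots,\ell_j-1\}$ and $R'=\prod_j\{0,\dots,n_j\}$, with $\ell_j,n_j\ge1$. Let $\theta\in(0,1)$ satisfy $\theta\ge\ell_j/(\ell_j+n_j)$ for all $j$. Then for all $X\subset R$ and $Y\subset R'$,*
$$
\frac{|X+Y|}{|R+R'|}\ \ge\ \left(\frac{|X|}{|R|}\right)^{\theta}\left(1-\frac{|R'\setminus Y|}{\prod_jn_j}\right)_+ .
$$

Combining it with the tangent space description of Hankel rank loci, as used by Iarrobino and Kanev [17], gives the bound we need.

**Lemma 11.** *Under (9), the set $Z_s=\{\xi:\operatorname{rank}\Phi_\xi=s\}$ has dimension at most $(s/L)\dim W$.*

*Proof of Proposition 4.* Let $\omega$ be the generic dimension of $\operatorname{coker}\mathbb H_\ell$, and suppose $\omega>0$. Let $\Omega\subset Q^C$ be any nonempty Zariski open set on which the cokernel has dimension $\omega$. Consider the pairs $(H,\xi)$ with $H\in\Omega$ and $\xi$ annihilating the range of $\mathbb H_\ell$. They form a vector bundle over $\Omega$, whose total space is irreducible of dimension $C\dim Q+\omega$.

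On a dense open subset of this space, $\Phi_\xi$ has constant rank $s$. The products $kh$ span $W$, so $1\le s\le L$. Project this subset to $W^*$. The fibers have dimension at most $C(\dim Q-s)$. By Lemma 11, the image $\mathcal Y$ satisfies
$$
\omega+Cs\ \le\ \dim \mathcal Y\ \le\ (s/L)\dim W .\tag{10}
$$
Hence $0<\omega\le(s/L)(\dim W-CL)$, and (1) fails. Thus (1) implies $\omega=0$, and Lemma 1(a) gives feasibility.

Now suppose (1) fails. Then $\omega\ge\dim W-CL>0$. So (10) forces $s=L$ and $\dim\mathcal Y=\dim W$, and $\mathcal Y$ is dense in $W^*$.

For a unit pulse $w$, compare the generic ranks of $\mathbb H_\ell$ and $[\mathbb H_\ell\ \ w]$. This shows that $w$ is either generically inside the range or generically outside it. In the first case we could choose $\Omega$ so that $w$ is always in the range. Then $\xi(w)=0$ on the dense set $\mathcal Y$, which is impossible. Lemma 1(b) gives infeasibility. $\square$

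## VI. Closed-form Expressions and Examples

Suppose that $D_j=D_0$ and $m_{h,j}=m>D_0$ on every axis. Let $m_v^*$ be the least feasible side length of synthesis filters with equal sides.

**Corollary 1.** *Let $C>D=D_0^d$, and put $\beta=(C/D)^{1/d}-1$. Then*
$$
m_v^*=D_0\left\lceil\frac{m-D_0}{C^{1/d}-D_0}\right\rceil\tag{11}
$$
*in each of the following cases:*

- *$d=1$;*
- *$d=2$ and $C\ge D+3$;*
- *any $d$, with $m\ge2D_0$ and $D\ge(2+2/\beta)^{d+1}$.*

*For $d=2$ and $C=D+2$,*
$$
m_v^*=D_0\big(D_0(m-D_0)+\lceil m/D_0\rceil-1\big).\tag{12}
$$
*In all these cases, larger sides are feasible and smaller sides are infeasible.*

*Proof.* Condition (1) says that $\ell_1$ is at least the ceiling in (11). The first two cases follow from Propositions 1 and 3.

In the third case, put $\mu=\lfloor m/D_0\rfloor\ge2$. The ceiling is at most $\mu/\beta+1$. For $\ell_1$ up to that value we have $\rho\le1+2/\beta$, so (9) holds. Apply Proposition 4, and use Lemma 1(a) for larger sides.

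For (12), formula (8) vanishes at $\ell=(\Lambda_1,\Lambda_2)$, so Lemma 1(a) applies from that size on. Proposition 3 excludes smaller sides. $\square$

For $d=1$, formula (11) is (2), which proves the conjecture of [1].

**One dimension.** For $C=7$, $D=3$ and $m_h=30$, the bounds of [1] give $15\le m_v^*\le27$. The exact value is $21$. For $C=5$ and $C=4$, which those bounds do not cover, it is $42$ and $81$.

**Two dimensions.** For $8\times8$ analysis filters and $2\times2$ subsampling, the formulas give the following sides.

| $C$ | 5 | 6 | 7 | 8 | 9 | 12 | 16 |
|---|---|---|---|---|---|---|---|
| Least side satisfying (1) | 52 | 28 | 20 | 16 | 12 | 10 | 6 |
| $m_v^*$ | none | 30 | 20 | 16 | 12 | 10 | 6 |

For $C=D+2$ the shape of the filters matters beyond the count. Three generic $3\times3$ blurs without subsampling cannot be inverted by $3\times3$ filters, although there are $27$ unknowns and $25$ equations. They can be inverted by $4\times2$ filters, which is Dixon's case [9].

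**Three dimensions.** Hypothesis (9) cannot simply be dropped, however large $C-D$ is. Take $D=1$, $m_h=(2,2,M)$, $m_v=(n,n,1)$ and $C=M+1$, with $M\ge2$. Condition (1) reads $(M+1)n^2\ge M(n+1)^2$, which holds for large $n$. But $\mathbb H_\ell$ is the two-variable map of a matrix with $M+1$ rows and $M$ columns of degrees $(1,1)$. By Lemma 9(a) it is not onto, and by Lemmas 8 and 1(b) the size is infeasible.

**Generic bigraded ideals.** For $d=2$ and $D=1$, the cokernel of $\mathbb H_\ell$ is a graded piece of the quotient by $C$ generic forms of bidegree $(a,b)$. Proposition 2 and (8) give its dimension for all $C\ge3$ and all $\ell$. For $C=3$, this is the value predicted in [12, Conjecture 2.14] in each bidegree left open in [12, Remark 2.18].

## VII. Summary and Conclusions

For generic FBs in one and two dimensions with rectangular supports and subsampling, we have determined exactly which synthesis sizes allow PR. The counting condition gives the answer in one dimension, and in two dimensions once $C\ge D+3$. For $C=D+2$ in two dimensions there is a further obstruction, measured by (8). No choice of delay lowers these thresholds.

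In higher dimensions the counting condition is exact under (9), and the classification outside that range remains open. Our results concern feasibility only and do not bound the noise gain of the smallest synthesis bank.

## Appendix: Proofs of Lemmas

### Proof of Lemma 1

For a phase $q$, put $V_{i,q}(z)=\sum_kv_i[\mathbf Dk+q]z^k$. This is an arbitrary element of $P_{\ell(q)}$, where $\ell_j(q)=\lceil(m_{v,j}-q_j)/D_j\rceil$. We have $\ell(q)\ge\ell$, with equality when $q_j=D_j-1$ for all $j$.

Examining the output samples of phase $q$ shows that PR is equivalent to
$$
\sum_iV_{i,q}(z_1^{D_1},\dots,z_d^{D_d})\sum_th_i[t]z^t=z^{n_0-q}\qquad\text{for all }q.\tag{13}
$$
Different phases involve disjoint sets of synthesis taps. Polyphase decomposition identifies $W_{\ell(q)}$ with $P_{m_h+\mathbf D(\ell(q)-\mathbf 1)}$, and it identifies the left side of (13) with $\mathbb H_{\ell(q)}(V_{i,q})_i$.

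As $q_j$ varies, $q_j+D_j(\ell_j(q)-1)$ runs through $m_{v,j}-D_j,\dots,m_{v,j}-1$. Hence $z^{n_0-q}\in W_{\ell(q)}$ for all $q$ exactly when $n_0$ is admissible.

For (a), the shifts $z^uW_\ell$ with $0\le u\le\ell'-\ell$ span $W_{\ell'}$. So $\mathbb H_{\ell'}$ is onto, and every equation in (13) is solvable.

The first two claims of (b) follow from (13). As $q$ runs through the phases, so does $n_0-q$ modulo $\mathbf D$. Thus (13) gives a polynomial matrix whose product with $H$ is a permutation matrix with its ones replaced by monomials. This proves the third claim. $\square$

### Proof of Lemma 2

Append the additional equations to the system. For all but finitely many $\varepsilon$, the enlarged system has nullity at most its nullity at $\varepsilon=0$. For $\varepsilon\neq0$ it has the same solutions as the original system, whose nullity is at least the generic one. $\square$

### Proof of Lemma 3

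Evaluation at a point maps the parameter space linearly onto the space of $C\times D$ matrices. The matrices of rank less than $D$ have codimension $r+1$. So the pairs $(H,z)$ with $z\in Z$ and deficient rank form a set of smaller dimension than the parameter space. Its projection to that space is not dense. $\square$

### Proof of Lemma 4

Put $\pi_p(z_1)=\prod_{t\in T_p}(z_1-\alpha_t)$ and
$$
H_p=\pi_pF_p+\varepsilon\sum_{t\in T_p}\frac{\pi_p}{z_1-\alpha_t}\,G_t .
$$
This column has the allowed degrees. For $\varepsilon\ne0$ and $t\in T_p$, setting $z_1=\alpha_t$ in $k\cdot H_p=0$ gives $k(\alpha_t,z_2)\cdot G_t=0$. For $\varepsilon=0$, the equation $k\cdot H_p=0$ is equivalent to $k\cdot F_p=0$. Apply Lemma 2. $\square$

### Proof of Lemma 5

Use Lemma 4 with $b_p=0$ and $\ell_2=1$. If $r\le0$, choose the $F_p$ to span $\mathbb C^C$, which forces $k=0$.

If $r\ge1$, take $F_p=\delta_p$ for $p=1,\dots,D$, and let $G_t$ cycle through the other $r$ unit vectors. Then $D$ entries of $k$ vanish. Each other entry has $n_c$ prescribed zeros, where the $n_c$ sum to $A$ and differ by at most one. The solution space therefore has dimension $\sum_c(\ell-n_c)_+=(r\ell-A)_+$. Counting equations gives the reverse bound. $\square$

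### Proof of Lemma 6

By Lemma 3, generic $F_p$ give an exact sequence
$$
0\to K\to\mathcal O^C\to\bigoplus_p\mathcal O(b_p)\to0
$$
on $\mathbb P^1$. Write $K=\bigoplus_{c=1}^r\mathcal O(-e_c)$, so that $e_c\ge0$ and $\sum_c e_c=B$. Let $N_c$ be the inclusion of the $c$-th summand in $\mathcal O^C$. Taking sections of $K(n-1)$ gives (a).

By Lemma 5, generically $\sum_c(n-e_c)_+=(rn-B)_+$ for $n=e$ and $n=e+1$. The first equality gives $e_c\ge e$. The second reads $\sum_c(e+1-e_c)_+=\sum_c(e+1-e_c)$ and gives $e_c\le e+1$.

For (b), dualize the sequence and twist by $\mathcal O(b')$. The map on sections $H^0(\mathcal O(b'))^C\to H^0(K^*(b'))$ is onto, because $H^1(\mathcal O(b'-b_p))=0$ when $b'-b_p\ge-1$. $\square$

### Proof of Lemma 7

Put $\Delta=\nu\ell_1-\sum_tw_t$ and $g_t=(g_{t,c})_c$. Equation $t$ of (7) consists of $w_t$ scalar equations, so the dimension is at least $\Delta_+$. We prove the upper bound by induction on $\sum_tw_t$, for all $\ell_1$ and $n$ simultaneously. The case $\ell_1=0$ is trivial, so assume $\ell_1\ge1$.

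*Base case: every $w_t$ equals $\lambda$.* Call $c$ *short* if $\lambda_c=\lambda-1$ and *long* otherwise. Then $g_{t,c}$ may be linear for short $c$ and is constant for long $c$. Let $s<r$ be the number of short indices, and put $\kappa=\min(s,\lfloor n/\ell_1\rfloor)$.

Assign an index $c(t)$ to each $t$ as follows. Each of $\kappa$ short indices receives $\ell_1$ values of $t$. The other $n-\kappa\ell_1$ values are spread as evenly as possible over the long indices. Take distinct $\alpha_t$, and put
$$
g_t=\begin{cases}\delta_{c(t)},&c(t)\text{ long},\\ (z_2-\eta_t)\,\delta_{c(t)}+\varepsilon\gamma_t,&c(t)\text{ short},\end{cases}
$$
with $\eta_t\in\mathbb C$ and $\gamma_t\in\mathbb C^r$. For $\varepsilon\ne0$ and short $c(t)$, setting $z_2=\eta_t$ in (7) gives
$$
\gamma_t\cdot u(\alpha_t,\eta_t)=0 .\tag{14}
$$

At $\varepsilon=0$, system (7) says that $u_{c(t)}(\alpha_t,\cdot)=0$ for all $t$. Let $U$ be its solution space. The $\kappa$ chosen short components vanish identically on $U$, whichever distinct $\alpha_t$ are used for them. So $U$ does not depend on those $\alpha_t$, and
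$$
\dim U=(s-\kappa)\ell_1(\lambda-1)+\lambda\big((r-s)\ell_1-(n-\kappa\ell_1)\big)_+ .
$$
If $\kappa=s$, the first term is zero. If $\kappa<s$, then $n-\kappa\ell_1<\ell_1$ and the last bracket is positive. In both cases $\dim U=(\Delta+\kappa\ell_1)_+$.

Now choose the $\kappa\ell_1$ triples $(\alpha_t,\eta_t,\gamma_t)$ in (14) one at a time, keeping the $\alpha_t$ distinct. A nonzero polynomial vector cannot vanish everywhere outside finitely many lines. So each new equation can be made to lower the dimension by one, until the dimension is zero. This leaves dimension $\Delta_+$, and Lemma 2 applies.

*Inductive step: some $w_t$ exceeds $\lambda$, say $w_n$.* Take generic data for the list $(w_1,\dots,w_{n-1},w_n-1)$. By induction, the solution space $S$ has dimension $(\Delta+1)_+$.

Let $S_0\subset S$ be the subspace on which $u(\alpha_n,\cdot)=0$. Its elements are the products $(z_1-\alpha_n)u'$, where $u'$ solves the first $n-1$ equations with $\ell_1-1$ in place of $\ell_1$. By induction again, and since $w_n\le\nu$,
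$$
\dim S_0=(\Delta+w_n-\nu)_+\le\Delta_+ .
$$
If $\Delta\ge0$, then $S_0\ne S$. So there are $\eta\in\mathbb C$ and $\gamma\in\mathbb C^r$ for which the equation $\gamma\cdot u(\alpha_n,\eta)=0$ cuts $S$ down to dimension $\Delta$. If $\Delta<0$, then $S=0$, and we take any $\eta$ and $\gamma$.

Replace $g_n$ by $(z_2-\eta)g_n+\varepsilon\gamma$, which has the degrees allowed for $w_n$. At $\varepsilon=0$ the solution space is $S$. For $\varepsilon\ne0$, every solution satisfies $\gamma\cdot u(\alpha_n,\eta)=0$. Lemma 2 bounds the generic dimension by $\Delta_+$. $\square$

### Proof of Lemma 8

Comparing the generic ranks of $\mathbb H_\ell$ and $[\mathbb H_\ell\ \ w]$ shows that each fixed $w$ is either generically inside the range or generically outside it. The vectors of the first kind form a linear subspace $I\subset W_\ell$. We must show that $I=0$.

The group $SL_2(\mathbb C)^d$ acts on each $P_n$ by changes of homogeneous coordinates. The action is irreducible and compatible with the products in (3). It acts by automorphisms on the space of matrices $H$, so it preserves $I$. In the same way, scaling a single column of $H$ shows that $I$ is preserved by scaling a single summand of $W_\ell$. Hence $I$ is a sum of some of the summands $P_{\ell+\mathbf a_p}$.

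Suppose $I$ contains the $p$-th summand. Taking a basis shows that, generically, the range contains this whole summand. If $D=1$, this contradicts the hypothesis.

If $D>1$, let $\mathbb H'$ be the map with column $p$ deleted. A preimage of a nonzero element of the $p$-th summand is a nonzero element of $\ker\mathbb H'$. Since $\mathbb H'$ has full rank, it is onto. The range of $\mathbb H_\ell$ therefore contains the $p$-th summand and projects onto the sum of the others. So $\mathbb H_\ell$ is generically onto, a contradiction. $\square$

### Proof of Lemma 9

(a) Suppose $\mathcal O^C\to E$ were onto at every point of $\mathbb P^1\times\mathbb P^1$. Its kernel would be the line bundle $\mathcal O(-A,-B)$. The Euler characteristic of $\mathcal O(i-1,j-1)$ is $ij$. Twisting the exact sequence by $\mathcal O(-1,-1)$ would therefore give $AB+\sum_pa_pb_p=0$, which is false.

So the rank drops somewhere. By Lemma 3, it generically does not drop on the four lines $z_j\in\{0,\infty\}$.

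(b) By Lemma 3, there is generically an exact sequence $0\to K\to\mathcal O^C\to E\to0$. Since $H^1(\mathcal O(\ell-\mathbf 1))=0$, we have
$$
\operatorname{coker}\mathbb H_\ell\cong H^1(K(\ell-\mathbf 1)).
$$
The bundle $K$ has rank two and determinant $\mathcal O(-A,-B)$, so $K\cong K^*(-A,-B)$. Put $n=(\ell_1-1-A,\ \ell_2-1-B)$. Dualizing the sequence and twisting gives
$$
0\to E^*(n)\to\mathcal O(n)^C\to K(\ell-\mathbf 1)\to0 .
$$
Both coordinates of $n$ are at least $-1$, so $H^1(\mathcal O(n))=H^2(\mathcal O(n))=0$. Hence $H^1(K(\ell-\mathbf 1))\cong H^2(E^*(n))$, and the Künneth formula gives (8). $\square$

### Proof of Lemma 10

We use induction on $d$. For $d=0$ each box is a single point, empty products equal $1$, and the claim is immediate.

For $d\ge1$, write $l=\ell_d$ and $n=n_d$, and slice along the last coordinate. Let $f_i$, $0\le i<l$, be the density of the $i$-th slice of $X$. The mean of these numbers is $\bar f=|X|/|R|$.

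Let $g_j\in[0,1]$, $0\le j\le n$, be the last factor in the lemma, evaluated in dimension $d-1$ for the $j$-th slice of $Y$. Put
$$
g'=\frac1n\Big(\sum_jg_j-\max_jg_j\Big).
$$
Summing over the slices and using $\max_jg_j\le1$ gives $g'\ge(1-|R'\setminus Y|/\prod_jn_j)_+$.

By induction, the $t$-th slice of $X+Y$ has density at least $\sigma_t=\max_{i+j=t}f_i^\theta g_j$. It therefore suffices to prove
$$
\sum_t\sigma_t\ge(l+n)\,\bar f^{\,\theta}g' .\tag{15}
$$
This is trivial if $f$ or $g$ is identically zero. Both sides scale alike in $f$ and in $g$, so we may assume $\max f=\max g=1$.

Put $\vartheta=l/(l+n)\le\theta$, $\phi_i=f_i^{\theta/\vartheta}$ and $\psi_j=g_j^{1/(1-\vartheta)}$. Then
$$
\sigma_{i+j}\ge\phi_i^\vartheta\psi_j^{1-\vartheta}\ge\min(\phi_i,\psi_j).
$$
For $0\le\tau<1$, the sets $I=\{i:\phi_i>\tau\}$ and $J=\{j:\psi_j>\tau\}$ are nonempty. We have $\sigma_t>\tau$ on $I+J$, and $|I+J|\ge|I|+|J|-1$. Integrating over $\tau$ and then using convexity gives
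$$
\sum_t\sigma_t\ \ge\ \sum_i\phi_i+\sum_j\psi_j-1\ \ge\ l\,\bar f^{\,\theta/\vartheta}+n\,(g')^{1/(1-\vartheta)} .
$$
The arithmetic-geometric mean inequality with weights $\vartheta$ and $1-\vartheta$ now gives (15). $\square$

### Proof of Lemma 11

Let $\xi$ be a smooth point of an irreducible component of $Z_s$. Let $J\subset P_\ell$ and $J'\subset Q$ be the left and right kernels of $\Phi_\xi$. Each has codimension $s$.

A tangent vector to the manifold of bilinear forms of rank $s$ vanishes on the product of the two kernels. So every tangent vector to the component at $\xi$ annihilates the span $JJ'$ of the products $kh$ with $k\in J$ and $h\in J'$. It suffices to prove
$$
\dim JJ'\ge(1-s/L)\dim W .
$$

Order monomials lexicographically. In $Q$ and $W$, compare the index $p$ of the summand first. Let $X$ be the set of leading exponents of $J$. Let $Y_p$ be the set of leading exponents of $J'$ that lie in summand $p$. Then $|X|=L-s$, and $Y_p$ omits $s_p$ points of its box, where $\sum_ps_p=s$. Leading exponents add under multiplication, so $\dim JJ'\ge\sum_p|X+Y_p|$.

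We have $\ell_j/a_{p,j}\le\rho_j$ for all $p$ and $j$. Lemma 10 therefore applies with $n_j=a_{p,j}$ and $\theta=\rho/(1+\rho)$, and gives
$$
\dim JJ'\ \ge\ (1-s/L)^\theta\Big(\dim W-s\prod_j(1+\rho_j)\Big).
$$
By (9),
$$
\dim W\ \ge\ DL\prod_j\Big(1+\frac1{\rho_j}\Big)\ \ge\ L(1+\rho)\prod_j(1+\rho_j).
$$
Since $1/(1+\rho)=1-\theta$, it follows that
$$
\dim JJ'\ \ge\ (1-s/L)^\theta\big(1-(1-\theta)s/L\big)\dim W\ \ge\ (1-s/L)\dim W .
$$
The last step uses $(1-t)^{1-\theta}\le1-(1-\theta)t$ for $0\le t\le1$. $\square$
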